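# Reliability and Cutoff Rate of the Compound Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output feedback gives a memoryless compound channel the capacity it would have if the transmitter knew the channel. We ask whether the same holds for the error exponents and cutoff rates of fixed-length codes, and show that in general it does not. For every family of discrete memoryless channels and every time-invariant deterministic feedback, we give a single-letter formula for the cutoff rate of every order. With full feedback, it is the cutoff rate of the worst unnormalized geometric mean of at most $|\mathcal X|$ members of the family. Not knowing the channel then at worst multiplies the order by $|\mathcal X|$, and this factor is sharp. When the transition probabilities are bounded away from zero, the large-list reliability function is the value of a deterministic game at every positive rate. For such families with full feedback and positive capacity, the ordinary reliability function near capacity equals the smallest sphere-packing exponent in the family under a nondegeneracy condition, which binary inputs always satisfy. This equality can fail with three inputs, and with $2J$ inputs the exponent can be exactly $J$ times smaller.

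## I. Introduction

A compound channel is a family $\Theta$ of channels, one of which governs the whole transmission without being known to either terminal. For memoryless families, Blackwell, Breiman and Thomasian [1] and Wolfowitz [2] found the capacity to be $\max_P\inf_W I(P,W)$. Wolfowitz [3] showed that it rises to

$$C=\inf_{W\in\Theta}\max_P I(P,W)$$

if the transmitter is told the channel. Shrader and Permuter [4] obtained the feedback capacity of compound finite-state channels and deduced that output feedback also yields $C$ for every memoryless family. They proved a positive error exponent and pointed out that the reliability function is unknown.

Feedback can replace knowledge of the channel in the capacity problem because a vanishing fraction of the block suffices for training. Such training, however, can fail with subexponential probability. This suggests the question studied here: at the level of exponents, is feedback still a substitute for knowing the channel, and if not, what is the channel that the encoder really faces?

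Much is known when one of the difficulties is removed. Without feedback, the compound exponent at high rates follows from constant-composition coding [5], [6]. For a single known channel, Augustin [7] and Nakiboğlu [8] established the sphere-packing bound with feedback, and Zong [9] recently characterized the fixed-length feedback reliability at all rates. Arıkan [10] interpreted the cutoff rate through the moments of the rank of the true message, and Bunte and Lapidoth [11] showed that feedback does not increase it for a known channel. For unknown channels with feedback, Tchamkerten and Telatar [12] and Mahajan and Tatikonda [13] studied the exponents of variable-length codes. Lomnitz and Feder [14] adapted the input distribution through feedback in order to improve the rate.

In this paper the family is memoryless, the blocklength is fixed, and the feedback is that of [4]. Section II states a single-letter formula for the cutoff rate and a game that bounds the reliability function from both sides. The converses are proved in Section III and achievability in Section IV. Section V bounds the loss caused by not knowing the channel and gives examples in which the loss is computed exactly. Section VI gives conditions under which there is no loss near capacity.

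Several tools are borrowed. The analysis of the game follows Blackwell's approachability theory [16], its finite-horizon form due to Vieille [17], and the guide construction of Krasovskii and Subbotin [18]. Changing the auxiliary channel between sub-blocks of a converse goes back to [7] and is also used in [8], [9]. The closest analogue of our game that we know is the characterization of fixed-budget best-arm identification by Komiyama, Tsuchiya and Honda [19]. The trade-off between divergence and reward in (2) resembles the decision-estimation coefficient of Foster et al. [20].

All alphabets are finite and logarithms are natural. For an input distribution $P$ and a channel $V$ with rows $V_x$, we write $PV$ for the output distribution, $I(P,V)$ for the mutual information and $C(V)$ for the capacity. The conditional divergence

$$D(V\|W|P)=\sum_{x,y}P(x)V(y|x)\log\frac{V(y|x)}{W(y|x)}$$

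is also used when $W$ is merely a nonnegative matrix. We set $0\cdot\infty=0$, $0^0=1$ and $|t|^+=\max(t,0)$, and $\|\cdot\|$ is the $\ell_1$ norm. We use the standard estimates of the method of types [5, ch. 2]. By the minimax theorem we mean that a continuous concave-convex function on a product of compact convex sets has a saddle point.

## II. Problem statement and main results

Let $\Theta$ be a family of discrete memoryless channels from $\mathcal X$ to $\mathcal Y$, and let $f$ map $\mathcal Y$ onto $\mathcal Z$. A message $m$ is drawn uniformly from $M=\lceil e^{nR}\rceil$ possibilities, where $R>0$. The input $X_t$ is a function of $m$ and $Z^{t-1}$, where $Z_t=f(Y_t)$. The feedback is *full* if $f$ is one-to-one. For a channel $V$, we write $fV$ for the induced channel from $\mathcal X$ to $\mathcal Z$.

As in [4], [15], the decoder is a ranking function: given $Y^n$, it orders the messages from $1$ to $M$. Let $G$ be the rank of the transmitted message. Neither the encoder nor the ranking may depend on $W\in\Theta$. The reliability function with list size $L$ is

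$$E_L(R)=\liminf_{n\to\infty}-\frac1n\log\min_{\text{codes}}\ \sup_{W\in\Theta}\Pr\nolimits_W\{G>L\},$$

and $E(R)=E_1(R)$ is the ordinary reliability function. The *cutoff rate* $R_{\rm cut}(\rho)$ of order $\rho>0$ is the supremum of the rates at which some sequence of codes has $\sup_W\mathbb E_W[G^\rho]\to1$.

For a fixed code these performance measures are continuous in $W$. We therefore replace $\Theta$ by its closure and assume that it is compact. We call $\Theta$ *positive* if all its transition probabilities are at least some $w_0>0$. Throughout,

$$K=\min(|\mathcal X|,|\Theta|).$$

For a nonnegative matrix $W$, Gallager's function and the sphere-packing exponent are

$$E_0(\rho,W)=-\log\min_P\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_{sp}(R,W)=\sup_{\rho>0}\,[E_0(\rho,W)-\rho R].\tag{1}$$

A *geometric mixture* of members $W_i\in\Theta$ with probability weights $\lambda_i$ is the matrix

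$$W_\lambda(y|x)=\prod_iW_i(y|x)^{\lambda_i}.$$

It is not normalized, and its rows sum to at most one. Define

$$F(\rho)=\inf\ \sup_P\ \sum_{i=1}^K\lambda_i\big[D(V_i\|W_i|P)+\rho I(P,V_i)\big].\tag{2}$$

The infimum is over probability vectors $\lambda$, members $W_1,\dots,W_K\in\Theta$, and channels $V_1,\dots,V_K$ that the feedback cannot distinguish, meaning that $fV_1=\dots=fV_K$.

**Theorem 1.** *For every family $\Theta$, every $f$ and every $\rho>0$,*

$$R_{\rm cut}(\rho)=F(\rho)/\rho,$$

*and $E_L(R)\ge F(\rho)-\rho R$ whenever $\rho\le L$. With full feedback,*

$$F(\rho)=\inf E_0(\rho,W_\lambda),\tag{3}$$

*where the infimum is over geometric mixtures of at most $K$ members of $\Theta$.*

An informed transmitter faces the worst member of the family. By (3), a transmitter with full feedback faces the worst geometric mixture.

To describe the reliability function, consider a game of $k$ rounds. In round $j$ the encoder chooses an input distribution $P_j$, and nature chooses a channel $U_j$ from $\mathcal X$ to $\mathcal Z$. For channels $V_1,\dots,V_k$ from $\mathcal X$ to $\mathcal Y$, put

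$$\bar D(W)=\frac1k\sum_jD(V_j\|W|P_j),\qquad \bar I=\frac1k\sum_jI(P_j,V_j).$$

The payoff to the encoder is

$$\Phi_{L,R}=\min_{W\in\Theta}\ \min_{V_j:\,fV_j=U_j}\big[\bar D(W)+L|\bar I-R|^+\big].\tag{4}$$

Depending on who moves first in each round, the value is

$$a_k=\sup_{P_1}\inf_{U_1}\cdots\sup_{P_k}\inf_{U_k}\Phi_{L,R}\qquad\text{or}\qquad b_k=\inf_{U_1}\sup_{P_1}\cdots\inf_{U_k}\sup_{P_k}\Phi_{L,R}.$$

For positive families, Section III shows that $a_k$ and $b_k$ have a common limit $\Gamma_L(R)$. Let $\Gamma(R)=\sup_L\Gamma_L(R)$.

**Theorem 2.** *Let $\Theta$ be positive. For every $f$, every $R>0$ and every integer $L\ge1$,*

$$\Gamma\Big(R+\frac{\Gamma(R)}L\Big)\le\Gamma_L(R)\le E_L(R)\le\Gamma(R).\tag{5}$$

*The function $\Gamma$ is finite and continuous on $R>0$, so $\lim_{L\to\infty}E_L(R)=\Gamma(R)$. With full feedback, every geometric mixture of members of $\Theta$ satisfies*

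$$\Gamma(R)\le E_{sp}(R,W_\lambda).\tag{6}$$

The two theorems together can determine the ordinary reliability function. Suppose that $\Theta$ is positive, the feedback is full, $W_\lambda$ attains (3) for some $\rho\le1$, and this $\rho$ attains the supremum in $E_{sp}(R,W_\lambda)$. Then $E(R)=E_{sp}(R,W_\lambda)$.

## III. Existence of $\Gamma$ and the converses

### A. The value of the game

Let $D^A$ be the conditional divergence with $-\log W(y|x)$ replaced by $\min\{A,-\log W(y|x)\}$. It is continuous and increases to $D$ as $A\to\infty$. Put

$$r^A_{W,\rho}(P,U)=\min_{V:\,fV=U}\big[D^A(V\|W|P)+\rho I(P,V)\big].$$

This function is concave in $P$ and convex in $U$. It is also jointly continuous in $(W,\rho,P,U)$. To see this, write $V(y|x)=U(f(y)|x)\,S(y|x,f(y))$ and note that the conditional distribution $S$ ranges over a fixed compact set.

The following proposition is proved in Appendix A.

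**Proposition 1.** *Let $\mathcal A$ be a compact metric space. Let $r_\alpha(P,U)$ be continuous in $(\alpha,P,U)$, concave in $P$ and convex in $U$. Let $g$ be a real functional on the continuous functions on $\mathcal A$ such that $s\le s'+\epsilon$ implies $g(s)\le g(s')+\epsilon$ for $\epsilon\ge0$. For the payoff*

$$g\Big(\frac1k\sum_jr_{\cdot}(P_j,U_j)\Big),$$

*the values $a_k$ and $b_k$ converge to a common limit $v$, and $a_k\le v\le b_k$.*

For a positive family take $A=\log(1/w_0)$, so that $D^A=D\le A$. The minimax theorem gives

$$\Phi_{L,R}=\min_W\max_{0\le\rho\le L}\Big[\frac1k\sum_jr^A_{W,\rho}(P_j,U_j)-\rho R\Big].$$

Proposition 1 applies with $\mathcal A=\Theta\times[0,L]$, so $\Gamma_L(R)$ exists. It is nondecreasing in $L$ and nonincreasing in $R$.

Let $U_0$ be the image under $f$ of the channel with uniform rows. Since $r^A_{W,\rho}(P,U_0)\le A$, we have $\Gamma\le A$. If nature replaces each move $U$ of a strategy by $(1-s)U+sU_0$, convexity gives

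$$\Gamma((1-s)R)\le(1-s)\Gamma(R)+sA,\qquad 0<s<1.$$

Together with monotonicity, this proves that $\Gamma$ is continuous on $R>0$.

If $\Phi_{L,R}\le e$, then the minimizers in (4) satisfy $\bar D(W)\le e$ and $\bar I\le R+e/L$. Hence $\Phi_{L',R+e/L}\le e$ for every $L'$. It follows that $\Gamma(R+e/L)\le e$ for all $e>\Gamma_L(R)$. Continuity, monotonicity and $\Gamma_L\le\Gamma$ now give the first inequality in (5).

### B. Converse for the cutoff rate

Fix a code and a choice of $(\lambda_i,W_i,V_i)$ in (2), and let $F'$ be the corresponding supremum over $P$. Assume $F'<\infty$. Run the code over $V_i$. The law of $(m,X^n,Z^n)$ depends only on $fV_i$, so the time-averaged input distribution $\bar P$ is the same for every $i$.

The mutual information between $m$ and $Y^n$ is at most $nI(\bar P,V_i)$. Since $\sum_{j\le M}1/j\le1+\log M$, Gibbs' inequality gives

$$\mathbb E_{V_i}[\log G]\ge H(m|Y^n)-\log(1+\log M)\ge nR-nI(\bar P,V_i)-O(\log n).$$

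The divergence between the laws of $(m,Y^n)$ under $V_i$ and under $W_i$ equals $nD(V_i\|W_i|\bar P)$. A change of measure and Jensen's inequality therefore yield

$$\log\mathbb E_{W_i}[G^\rho]\ge n\big[\rho R-\rho I(\bar P,V_i)-D(V_i\|W_i|\bar P)\big]-O(\log n).$$

Averaging with the weights $\lambda_i$ shows that some $W_i$ has $\mathbb E_{W_i}[G^\rho]\ge e^{n(\rho R-F')-O(\log n)}$. Hence $R_{\rm cut}(\rho)\le F(\rho)/\rho$.

### C. Converse for the reliability function

Let $\Theta$ be positive. Fix $0<R'<R$ and $e>\Gamma(R')$, and choose $L'$ so large that $R''=R'+e/L'<R$. For the parameters $(L',R')$ and a large $k$ we have $b_k<e$. Nature thus has a rule, with $U_j$ a function of $P_1,\dots,P_{j-1}$, under which every play admits $W\in\Theta$ and $V_1,\dots,V_k$ with

$$fV_j=U_j,\qquad\bar D(W)\le e,\qquad\bar I\le R''.\tag{7}$$

Take any code of length $n$ and split time into $k$ blocks whose lengths differ by at most one. Consider an auxiliary experiment in which the feedback symbols of block $j$ are generated by $U_j$, chosen by nature's rule from the input types of the earlier blocks. There are at most $N=(n+1)^{k|\mathcal X|}$ sequences of input types, so some sequence $(P_1,\dots,P_k)$ has probability at least $1/N$. Fix this sequence. It determines the $U_j$ and, through (7), a member $W$ and channels $V_j$.

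Let $\mu$ be the law of $(m,Y^n)$ when the fixed channel $V_j$ is used in block $j$. Let $B$ be the event that the input types are $(P_1,\dots,P_k)$. This event is determined by $(m,Z^n)$, and each pair $(m,z^n)$ in it has the same probability under $\mu$ as in the auxiliary experiment. Hence $\mu(B)\ge1/N$.

Under $\mu$, the variables $1\{X_t=x\}\big(1\{Y_t=y\}-V_j(y|x)\big)$ in block $j$ are bounded martingale differences. By Azuma's inequality, all their block sums are at most $n^{2/3}$ in magnitude, except with probability $e^{-\Omega(n^{1/3})}$. For large $n$ there is therefore a set $B'\subseteq B$ of pairs $(m,y^n)$, with $\mu(B')\ge1/(2N)$, on which the joint type in block $j$ is within $o(1)$ of $P_j\times V_j$.

Let $h$ be the average over $j$ of the conditional entropies $H(V_j|P_j)$. The following estimates are uniform over codes, because entropy is uniformly continuous and $\log W$ is bounded.

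1. Each pair in $B'$ has $\mu$-probability at most $M^{-1}e^{-nh+o(n)}$. Hence $|B'|\ge Me^{nh-o(n)}$.
2. At most $e^{n(h+\bar I)+o(n)}$ output sequences occur in $B'$.
3. Under $W$, each pair in $B'$ has probability at least $M^{-1}e^{-n(h+\bar D(W))-o(n)}$.

Each output sequence gives rank at most $L$ to only $L$ messages. Since $\bar I\le R''<R$, the first two estimates show that $G>L$ on at least half of $B'$ for large $n$. The first and third then give

$$\Pr\nolimits_W\{G>L\}\ge e^{-ne-o(n)}.$$

Letting $e\downarrow\Gamma(R')$ and $R'\uparrow R$ proves $E_L(R)\le\Gamma(R)$. The proof also applies with $\limsup$ in the definition of $E_L$.

### D. Geometric mixtures

The next lemma is a standard variational form of $E_0$. Appendix B verifies it for matrices that need not be stochastic.

**Lemma 1.** *For a nonnegative matrix $W$ and $\rho>0$,*

$$\inf_V\sup_P\big[D(V\|W|P)+\rho I(P,V)\big]=E_0(\rho,W).$$

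*Suppose that $W$ has no zero row, and let $P^*$ attain the minimum in (1). With $\alpha=1/(1+\rho)$, define*

$$Q^*(y)\propto\Big(\sum_xP^*(x)W(y|x)^\alpha\Big)^{1+\rho},\qquad V^*_x\propto W_x^\alpha(Q^*)^{1-\alpha}.$$

*Then $P^*V^*=Q^*$. If $\operatorname{supp}P\subseteq\operatorname{supp}P^*$ and $D(V\|W|P)<\infty$, then*

$$D(V\|W|P)+\rho I(P,V)=E_0(\rho,W)+(1+\rho)D(V\|V^*|P)-\rho D(PV\|Q^*).\tag{8}$$

*In particular, for every $V$,*

$$D(V\|W|P^*)+\rho I(P^*,V)\ge E_0(\rho,W)+D(V\|V^*|P^*).\tag{9}$$

With full feedback the channels $V_i$ in (2) coincide, and

$$\sum_i\lambda_iD(V\|W_i|P)=D(V\|W_\lambda|P).$$

Thus (3) follows from Lemma 1.

To prove (6), let nature move second and answer $P$ by a channel $V$ that minimizes $D(V\|W_\lambda|P)+L|I(P,V)-R|^+$. By the minimax theorem and Lemma 1, this minimum is at most $E_{sp}(R,W_\lambda)$. Now $\min_W\bar D(W)\le\sum_i\lambda_i\bar D(W_i)$ and $|\cdot|^+$ is convex. Hence $a_k\le E_{sp}(R,W_\lambda)$ for all $k$ and $L$.

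## IV. Achievability

We first turn any strategy of the encoder in the game into a code. We then find a strategy that attains $F(\rho)$.

### A. Code-trees steered by the empirical channel

Fix $A$, $k$ and a rule $P_j=\sigma_j(U_1,\dots,U_{j-1})$. Any channels $V_1,\dots,V_k$ determine $U_j=fV_j$, and hence the $P_j$. They therefore determine $\bar I$ and the truncated average $\bar D^A(W)$.

**Lemma 2.** *For any family $\Theta$, the following hold.*

*(a) If $\bar D^A(W)+L|\bar I-R|^+\ge e$ for all $W\in\Theta$ and all $V_1,\dots,V_k$, then $E_L(R)\ge e$.*

*(b) If $\bar D^A(W)+\rho(\bar I-R)\ge\gamma>0$ for all $W\in\Theta$ and all $V_1,\dots,V_k$, then $R_{\rm cut}(\rho)\ge R$.*

*Proof.* Split time into $k$ blocks with lengths $n_j$ differing by at most one. For every message, every block $j$ and every type of length $n_j$, independently draw a word uniformly from that type class.

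In block $j$, the encoder rounds $P_j$ to a nearest type $\hat P_j$ and sends its word of that type. Let $V_j$ be the conditional type of the output block given the input block, with a uniform row for each unused letter. The encoder can compute $U_j=fV_j$ from the feedback and continue with the rule.

From $y^n$, the decoder reconstructs the inputs that each message would have produced. It ranks the messages in decreasing order of the score

$$\hat I=\frac1n\sum_jn_jI(\hat P_j,V_j).$$

There are polynomially many sequences of joint types. For the true message, each has probability at most $e^{-n\hat D}$ under $W$, where

$$\hat D=\frac1n\sum_jn_jD(V_j\|W|\hat P_j)\ge0.$$

Uniformly in the sequence and in $W$, we have $\hat D\ge\bar D^A(W)-o(1)$ and $\hat I=\bar I+o(1)$.

Now fix $y^n$ and a wrong message. A prescribed sequence of joint types specifies which $k$ independent words of that message are used. Its probability is therefore at most $e^{-n\hat I+o(n)}$, with $\hat I$ the score of that sequence. Let $T$ be the number of wrong messages that score at least as high as the true one. Given the true message's words and $Y^n$, the variable $T$ is binomial with mean

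$$\nu\le e^{n(R-\hat I)+o(n)},$$

where $\hat I$ is now the true score. Also $G\le1+T$.

Part (a) holds for the ensemble because $\Pr\{T\ge L\}\le\min(1,\nu^L)$.

For (b) with $\rho\le1$, we have $\mathbb E[(1+T)^\rho-1]\le\nu^\rho$. For $\rho>1$ the same expectation is at most $c_\rho(\nu+\nu^\rho)$. This follows from the binomial moment of order $\lceil\rho\rceil$, used directly when $\nu\le1$ and through Jensen's inequality when $\nu>1$. In this case $\hat D\ge0$ also gives

$$\hat D+\hat I-R\ge\frac{\hat D+\rho(\hat I-R)}{\rho}\ge\frac{\gamma-o(1)}\rho.$$

Summing over type sequences shows that the ensemble mean of $G^\rho-1$ is exponentially small, uniformly in $W$.

It remains to select one code for all of $\Theta$. For $\varphi(G)=1\{G>L\}$ or $\varphi(G)=G^\rho-1$, any code satisfies

$$\mathbb E_W\varphi(G)=\sum_\tau N_\tau\prod_{x,y}W(y|x)^{\tau(x,y)}.$$

Here $\tau$ ranges over the joint count vectors of length $n$, and $N_\tau\ge0$ depends on the code but not on $W$. By Markov's inequality, some code has every $N_\tau$ at most $2(n+1)^{|\mathcal X||\mathcal Y|}$ times its ensemble mean. This code is within a polynomial factor of the ensemble average for all $W$ simultaneously. ∎

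For a positive family, apply Lemma 2(a) to a nearly optimal rule in the game with value $a_k$ and let $k\to\infty$. This gives $E_L(R)\ge\Gamma_L(R)$ and completes the proof of Theorem 2.

### B. A strategy that attains $F(\rho)$

Let $\Theta$ be arbitrary and define

$$F^A=\min_U\max_P\min_{W\in\Theta}r^A_{W,\rho}(P,U).$$

Apply Proposition 1 with $\mathcal A=\Theta$ and $g(s)=\min_Ws(W)$. An encoder who moves second can answer each $U$ by a maximizing $P$, so $b_k\ge F^A$. Consequently, for any $\epsilon>0$ and large $k$, an encoder who moves first has a rule guaranteeing

$$\bar D^A(W)+\rho\bar I\ge F^A-\epsilon\qquad\text{for all }W\in\Theta.$$

Since $L|t|^+\ge\rho t$ for $\rho\le L$, Lemma 2 gives the remaining assertions of Theorem 1 once we show that $\sup_AF^A\ge F(\rho)$.

Let $U$ attain $F^A$. The sets

$$\{P:\ r^A_{W,\rho}(P,U)\ge F^A+1/A\},\qquad W\in\Theta,$$

are compact and convex, and they have empty intersection. They lie in a simplex of dimension $|\mathcal X|-1$. By Helly's theorem, some $K$ of them, belonging to $W_1,\dots,W_K$, already have empty intersection.

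Apply the minimax theorem first to weights $\lambda$ on these members, and then to the channels $V_i$ with $fV_i=U$. We obtain $\lambda$ and $V_1,\dots,V_K$ such that

$$\max_P\sum_i\lambda_i\big[D^A(V_i\|W_i|P)+\rho I(P,V_i)\big]<F^A+1/A.$$

Let $A\to\infty$ along a sequence on which $\lambda$, the $W_i$ and the $V_i$ converge. The limiting channels $V_i$ still have a common image under $f$. For every fixed $A'$, the inequality $D^{A'}\le D^A$ and continuity show that the limit satisfies

$$\sum_i\lambda_i\big[D^{A'}(V_i\|W_i|P)+\rho I(P,V_i)\big]\le\sup_AF^A\qquad\text{for all }P.$$

Letting $A'\to\infty$ proves $F(\rho)\le\sup_AF^A$, and with it Theorem 1. ∎

## V. The price of not knowing the channel

In this section and the next, the feedback is full. Let $F_0(\rho)=\min_{W\in\Theta}E_0(\rho,W)$, so that $F_0(\rho)/\rho$ is the smallest cutoff rate of a known member of $\Theta$.

**Theorem 3.** *For every family and every $\rho>0$,*

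$$\frac1KF_0(K\rho)\le F(\rho)\le F_0(\rho).\tag{10}$$

*Consequently,*

$$E(R)\ge\frac1K\sup_{0<\rho\le K}\,[F_0(\rho)-\rho R].\tag{11}$$

*For every $K\ge2$ there is a family with $|\mathcal X|=|\Theta|=K$ for which no smaller constant can replace $K$ in (10) for all $\rho$.*

*Proof.* The upper bound follows by taking a mixture with one member. For the lower bound, fix a mixture of at most $K$ members and a channel $V$. Some member $W_i$ has weight at least $1/K$. Let $P$ be optimal for $E_0(K\rho,W_i)$. By (9),

$$D(V\|W_\lambda|P)+\rho I(P,V)\ge\frac1K\big[D(V\|W_i|P)+K\rho I(P,V)\big]\ge\frac1KF_0(K\rho).$$

This proves (10), and (11) follows from Theorem 1.

For sharpness, let $\mathcal X=\{1,\dots,K\}$, $\mathcal Y=\{0,1\}$ and $0<a<1$. Under $W_j$, input $j$ produces a $1$ with probability $a$, and all other inputs produce $0$. Uniform weights and the channel $V$ that always outputs $0$ give

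$$F(\rho)\le\frac1K\log\frac1{1-a}.$$

On the other hand, an input distribution with mass $q<1$ on $j$ makes the sum in (1) tend to $(1-a)^q$ as $\rho\to\infty$. Hence $\liminf_{\rho\to\infty}F_0(\rho)\ge\log\frac1{1-a}$, which rules out any constant below $K$. ∎

As $\rho\downarrow0$, the ratio $E_0(\rho,W)/\rho$ increases to $C(W)$, uniformly on $\Theta$ by Dini's theorem. Thus (11) is positive for every $R<C$. This recovers the memoryless achievability result of [4], with a single-letter exponent.

We next show that the loss is real for ordinary decoding. Fix $0<p<1/2$, and let $h_b$ and $d$ denote binary entropy and divergence. Write $E_0^p$ for Gallager's function of the binary symmetric channel BSC$(p)$. It is standard [6] that

$$E_0^p(\rho)=d(v_\rho\|p)+\rho R_\rho,\qquad R_\rho=\log2-h_b(v_\rho),\qquad v_\rho=\frac{p^{\alpha}}{p^{\alpha}+(1-p)^{\alpha}},$$

where $\alpha=1/(1+\rho)$. At the rate $R=\log2-h_b(v)$, with $p<v<1/2$, the sphere-packing exponent is $d(v\|p)$. When $v=v_\rho$, it is attained at $\rho$.

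**Example 1.** An input $(j,b)$ sends the bit $b$ over line $j\in\{1,\dots,J\}$, and the output is a single bit. Line $j$ is a BSC$(p_j)$. The family consists of all choices $p_j\in[p,1/2]$ with $\min_jp_j=p$. Thus at least one line is good, but the transmitter does not know which.

Every member has Gallager function $E_0^p$, because the uniform input on a good line satisfies the optimality conditions (14). In particular $C=\log2-h_b(p)$, and a transmitter that knows the channel has reliability $d(v\|p)$ for $R_1\le R<C$. With feedback alone,

$$F(\rho)=\frac1JE_0^p(J\rho)\quad(\rho>0),\qquad E(R)=\frac1J\,d(v\|p)\quad(R_J\le R<C).\tag{12}$$

For the lower bounds, note that in any mixture some line is good for members of total weight at least $1/J$. The argument of Theorem 3, with $P$ uniform on that line, gives $F(\rho)\ge E_0^p(J\rho)/J$. Theorem 1 then gives the lower bound on $E(R)$.

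For the upper bounds, let $W_j$ have crossover probability $p$ on line $j$ and $v$ on the other lines. Let $V$ have crossover probability $v$ on all lines. For every $P$,

$$\frac1J\sum_jD(V\|W_j|P)=\frac{d(v\|p)}J,\qquad I(P,V)\le\log2-h_b(v).$$

Taking $v=v_{J\rho}$ bounds $F(\rho)$. Letting nature play $V$ in every round bounds $\Gamma(R)$. This proves (12).

The exponent is therefore divided by exactly $J=|\mathcal X|/2$, arbitrarily close to capacity. At a fixed rate in $[R_J,C)$, the subfamily $\{W_1,\dots,W_J\}$ attains equality in (11) with $K=J$.

**Example 2.** Three inputs already suffice for a loss. Let input $x\in\{0,1,2\}$ produce a $1$ with probability $q_x$, and a $0$ otherwise. The family is defined by

$$q_0=p,\qquad q_1,q_2\in[1/2,1-p],\qquad\max(q_1,q_2)=1-p.$$

Again every member has Gallager function $E_0^p$. Fix $0<R<C$, let $R=\log 2-h_b(v)$, and put $e=d(v\|p)$ and $t=e/(2\log(1/p))\le1/2$. Let $W_1$ and $W_2$ have $(q_1,q_2)=(1-p,1-v)$ and $(1-v,1-p)$, respectively.

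Let nature move second. If $P(0)\ge1-t$, it plays the channel $(p,p,p)$, whose divergence from either member is at most $t\log(1/p)=e/2$. Otherwise it plays $(v,1-v,1-v)$, whose divergence averaged over the two members is

$$\frac{1+P(0)}2\,e\le(1-t/2)e.$$

Both answers have $I(P,V)\le R$. Therefore

$$E(R)\le\Gamma(R)\le(1-t/2)e<\min_{W\in\Theta}E_{sp}(R,W)\qquad\text{for all }0<R<C.$$

## VI. When feedback is as good as knowing the channel

In the examples, nature exploits the presence of several nearly interchangeable inputs. The next theorem gives two conditions that rule out any loss near capacity.

**Theorem 4.** *Let $\Theta$ be positive, let the feedback be full, and let $C>0$. Assume one of the following.*

*(a) Every $W\in\Theta$ with $C(W)=C$ has linearly independent rows and a capacity-achieving input distribution of full support.*

*(b) $\Theta$ is finite, and any two distinct members differ in every row.*

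*Then for all $R<C$ sufficiently close to $C$,*

$$E(R)=\min_{W\in\Theta}E_{sp}(R,W).$$

*Condition (a) always holds when $|\mathcal X|=2$.*

Part (a) uses the following lemma, proved in Appendix C. Put $\Theta_\eta=\{W\in\Theta:C(W)\le C+\eta\}$.

**Lemma 3.** *Under condition (a) there is a constant $c\ge1$ such that the following holds for all small $\eta>0$ and all $R\in(C-\eta,C)$. For each $W\in\Theta_\eta$, the supremum defining $e_W=E_{sp}(R,W)$ is attained at some $\rho_W$. Let $P_W,V_W$ be the corresponding $P^*,V^*$ of Lemma 1. These quantities are continuous in $W$, and*

1. *$(C(W)-R)/c\le\rho_W\le c\,(C(W)-R)$ and $e_W\le c\rho_W^2$;*
2. *all entries of $P_W$ and $P_WV_W$ are at least $1/c$;*
3. *$\|P_W-P_{W'}\|^2\le c\big(\|V_W-V_{W'}\|^2+|e_W-e_{W'}|\big)$ for $W,W'\in\Theta_\eta$.*

*Proof of Theorem 4.* A binary-input channel of positive capacity has distinct rows and must use both inputs. This proves the last assertion.

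Put $e=\inf_WE_{sp}(R,W)$ and $\delta=C-R$. Theorem 2 gives $E(R)\le e$. For the reverse inequality, it suffices to find numbers $\rho_W\in[0,1]$ such that every channel $V$ has an answer $P$ with

$$D(V\|W|P)+\rho_W\big(I(P,V)-R\big)\ge e\qquad\text{for all }W\in\Theta.\tag{13}$$

Indeed, these answers give $b_k\ge e$ for $L=1$, so that $E(R)\ge\Gamma_1(R)\ge e$.

*Condition (a).* Take $\rho_W$ from Lemma 3 on $\Theta_\eta$, and put $\rho_W=\delta$ elsewhere. We will fix $\eta$ first and then take $\delta$ small. By the lemma, $e=O(\delta^2)$ and $\rho_W\ge\delta/c$ for all $W$.

If $C(V)>C+\eta/2$, let $P$ achieve the capacity of $V$. The left side of (13) is at least $\delta\eta/(2c)$, which exceeds $e$ for small $\delta$.

Now suppose that $C(V)\le C+\eta/2$. For $W\in\Theta_\eta$ put

$$m_W=(e_W-e)+\|V-V_W\|^2\ge0.$$

Let $W'$ minimize $m_W$, and answer with $P=P_{W'}$. For every $W\in\Theta_\eta$, Lemma 3 gives

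$$\|P-P_W\|^2\le2c\,(m_W+m_{W'})\le4c\,m_W.$$

By (8), the left side of (13) exceeds $e$ by

$$(e_W-e)+(1+\rho_W)D(V\|V_W|P)-\rho_WD(PV\|P_WV_W).$$

By Pinsker's inequality and part 2 of the lemma, the first two terms total at least $c_1m_W$. The last divergence is at most the corresponding $\chi^2$ distance, and hence at most a constant times $\|P-P_W\|^2+\|V-V_W\|^2$. The whole expression is thus at least $(c_1-c_2\rho_W)m_W$, where $c_1,c_2>0$ do not depend on $\eta$. Since $\rho_W\le2c\eta$, it is nonnegative once $\eta$ is small.

For $W\notin\Theta_\eta$ we have $C(W)-C(V)>\eta/2$. Capacity is uniformly continuous and the entries of $P$ are at least $1/c$. Hence $D(V\|W|P)$ is bounded below by a positive constant independent of $\delta$. For small $\delta$ this constant exceeds $e+\delta R$, which proves (13).

*Condition (b).* First let $C(W)=C$. We claim that $E_0(\rho,W)<\rho C$ for all $\rho>0$. Otherwise (9), with $V=W$, would give $I(P^*,W)=C$ and $V^*_x=W_x$ on the support of $P^*$. Positivity would then force $W_x=Q^*$ there, contradicting $C>0$.

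By Lemma 1, $E_0(\rho,W)/\rho$ is nonincreasing. It follows that a maximizer $\rho_W$ in $E_{sp}(R,W)$ exists and tends to zero with $\delta$. In particular, $e\le\rho_W\delta=o(\delta)$.

If $C(W)>C$, take $\rho_W=\delta$. Then $E_0(\delta,W)-\delta R=\delta\,(C(W)-C+o(1))\ge e$ for small $\delta$. In both cases, (9) provides an input $P_W$ that satisfies the inequality in (13) for this member $W$ and every $V$.

Choose $\zeta>0$ so that corresponding rows of distinct members are at distance at least $2\zeta$. If every row of $V$ is within $\zeta$ of the corresponding row of some member $W'$, answer with $P_{W'}$. All other members then have $D(V\|W|P)\ge\zeta^2/2$. If there is no such $W'$, answer with the uniform distribution, so that all members have $D(V\|W|P)\ge\zeta^2/(2|\mathcal X|)$. Both constants exceed $e+\rho_WR$ for small $\delta$, which proves (13). ∎

## VII. Conclusion

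For memoryless compound channels, full feedback replaces knowledge of the channel in the capacity problem, but not in general at the level of exponents. The cutoff rate is governed by the worst geometric mixture of the family. The resulting loss is bounded in terms of the input alphabet alone, and it vanishes near capacity under the conditions of Theorem 4.

We have not determined the ordinary reliability function of every family at every rate. For a general positive family, (5) locates it only up to a shift of the rate by $\Gamma(R)$, and we do not have a single-letter expression for $\Gamma$. It is also open whether the binary-input equality extends to all rates above the members' critical rates, and what replaces (3) for the finite-state families of [4].

## Appendix A. Proof of Proposition 1

Exchanging the order of the moves in each round gives $a_k\le b_k$. In a game of $kl$ rounds, the encoder can hold each move for $l$ rounds and react to the average of nature's moves. Convexity in $U$ gives $a_{kl}\ge a_k$. Symmetrically, $b_{kl}\le b_l$. Thus $\sup_ka_k\le\inf_kb_k$, and it remains to show that $b_k-a_k\to0$.

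Fix $\epsilon>0$ and a bound $|r|\le B$. Choose a finite set $\mathcal A_0\subseteq\mathcal A$ such that every $r_\alpha$ is uniformly within $\epsilon$ of one indexed by $\mathcal A_0$. Regard $r(P,U)$ as a vector indexed by $\mathcal A_0$.

The encoder, who moves first in the real play $(P_j,U_j)$, also runs a fictitious play $(P'_j,U'_j)$. There it moves second and uses a strategy guaranteeing $b_k-\epsilon$. Let

$$\Delta_j=\sum_{t\le j}\big[r(P'_t,U'_t)-r(P_t,U_t)\big].$$

In round $j$, let $\beta$ be the coordinatewise positive part $\Delta_{j-1}^+$. Choose $(P_j,U'_j)$ to be a saddle point of $\beta\cdot r$, and let $P'_j$ be the fictitious answer to $U'_j$. Whatever $U_j$ is,

$$\beta\cdot r(P_j,U_j)\ge\beta\cdot r(P_j,U'_j)\ge\beta\cdot r(P'_j,U'_j).$$

Therefore

$$\|\Delta_j^+\|_2^2\le\|\beta+\Delta_j-\Delta_{j-1}\|_2^2\le\|\Delta_{j-1}^+\|_2^2+4B^2|\mathcal A_0|.$$

After $k$ rounds, the fictitious average exceeds the real average by at most $2B\sqrt{|\mathcal A_0|/k}+2\epsilon$ at every $\alpha\in\mathcal A$. Hence

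$$a_k\ge b_k-3\epsilon-2B\sqrt{|\mathcal A_0|/k},$$

which completes the proof. ∎

## Appendix B. Proof of Lemma 1

If $W$ has a zero row, both sides of the first identity are infinite. Otherwise put

$$u(y)=\sum_xP^*(x)W(y|x)^\alpha,\qquad S=\sum_yu(y)^{1+\rho}=e^{-E_0(\rho,W)}.$$

The minimization in (1) is convex. Its necessary and sufficient optimality conditions are

$$\sum_yW(y|x)^\alpha u(y)^\rho\ge S,\qquad\text{with equality if }P^*(x)>0.\tag{14}$$

Thus the normalizer $c_x=\sum_yW(y|x)^\alpha Q^*(y)^{1-\alpha}$ of $V^*_x$ is at least $S^\alpha$, with equality on the support of $P^*$. Substitution gives $P^*V^*=Q^*$.

Whenever $V_x$ is supported within the support of $V_x^*$,

$$D(V_x\|W_x)+\rho D(V_x\|Q^*)=(1+\rho)D(V_x\|V^*_x)-(1+\rho)\log c_x.\tag{15}$$

Averaging (15) and using $I(P,V)=\sum_xP(x)D(V_x\|Q^*)-D(PV\|Q^*)$ gives (8). Data processing gives $D(P^*V\|Q^*)\le D(V\|V^*|P^*)$, and hence (9).

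Finally, (15) with $V=V^*$ shows that $D(V^*\|W|P)+\rho I(P,V^*)\le E_0(\rho,W)$ for every $P$. Together with (9), this proves the first identity. ∎

## Appendix C. Proof of Lemma 3

Constants denoted $c$ may change from line to line, but do not depend on $\eta$ or $R$.

For positive $W$, Gallager's function at a fixed input $P$, divided by $\rho$, extends smoothly to $\rho=0$ with value $I(P,W)$. If the rows of $W$ are linearly independent, the Hessian of $I(\cdot,W)$ along the simplex is negative definite. Under (a), each member of capacity $C$ therefore has a nondegenerate interior maximizer.

The implicit function theorem continues this maximizer to a smooth family of interior critical points for nearby $(W,\rho)$. For small $\rho>0$ these are the unique minimizers in (1), by strict convexity. Compactness now gives a compact neighborhood $\mathcal N$ of the members of capacity $C$, and a number $\rho_0>0$, such that $P^*$, $Q^*$ and $V^*$ are smooth and bounded away from zero on $\mathcal N\times[0,\rho_0]$. All smooth functions below are Lipschitz on this compact set. For small $\eta$ we have $\Theta_\eta\subseteq\mathcal N$, which gives part 2.

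Write $V^*=W-\rho\,\psi(W,\rho)$, where $\psi$ is smooth. At $\rho=0$,

$$\psi(y|x)=W(y|x)\,\ell(x,y),\qquad\ell(x,y)=\log\frac{W(y|x)}{Q^*(y)}-D(W_x\|Q^*).$$

The variance $\sigma^2(W)=\sum_{x,y}P^*(x)W(y|x)\ell(x,y)^2$ is positive, since otherwise all rows of $W$ would equal $Q^*$. Taylor expansion, using the stationarity of $I(\cdot,W)$ at $P^*$, gives

$$I(P^*,V^*)=C(W)-\rho\sigma^2(W)+O(\rho^2),\qquad D(V^*\|W|P^*)=\rho^2s(W,\rho)^2,$$

with $s(W,0)^2=\sigma^2(W)/2$. After reducing $\rho_0$, the function $s$ is smooth and bounded away from zero, and the $\rho$-derivative of $I(P^*,V^*)$ lies in $[-c,-1/c]$.

For small $\eta$, there is thus a unique $\rho_W\in(0,\rho_0)$ with $I(P^*,V^*)=R$. It is continuous in $W$ and satisfies the bounds in part 1.

Differentiating at the smooth interior saddle point of Lemma 1 gives $\partial E_0/\partial\rho=I(P^*,V^*)$. Hence $\rho_W$ maximizes $E_0(\rho,W)-\rho R$ on $[0,\rho_0]$. Moreover,

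$$E_0(\rho_0,W)/\rho_0\le C(W)-\rho_0/(2c)<R$$

for small $\eta$. Since $E_0/\rho$ is nonincreasing, larger values of $\rho$ give a negative objective. Thus $\rho_W$ is a global maximizer and $e_W=\rho_W^2s(W,\rho_W)^2$, which completes part 1.

For part 3, use

$$\rho_W=\frac{\sqrt{e_W}}{s(W,\rho_W)},\qquad W=V_W+\rho_W\psi(W,\rho_W).$$

Put $\Delta=\|W-W'\|+|\rho_W-\rho_{W'}|$. The functions $1/s$ and $\psi$ are bounded and Lipschitz, while $\rho_W$ and $\sqrt{e_W}$ are $O(\eta)$. Subtracting the same identities for $W'$ gives

$$\Delta\le c\big(\|V_W-V_{W'}\|+|\sqrt{e_W}-\sqrt{e_{W'}}|\big)+c\eta\Delta.$$

For small $\eta$ the last term can be absorbed on the left. Part 3 follows from $\|P_W-P_{W'}\|\le c\Delta$ and $(\sqrt{e_W}-\sqrt{e_{W'}})^2\le|e_W-e_{W'}|$. ∎
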